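# Timing without Tolls: Welfare in On-Off Systems with Strategic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A traffic signal chooses its green times, but it cannot charge drivers or turn them away. We ask how much social welfare this costs in the fluid on-off model of Sun, Liu and Yan (2025). One server cycles through $n\ge2$ first-come-first-served queues, each with arrival rate below its service rate, and customers see their wait before deciding whether to join. We allow heterogeneous customers within a queue, and compare a planner who controls both durations and admissions with one who only sets fixed durations. If utilities are concave in the wait and customers of the same queue value service equally, the worst-case welfare ratio is exactly $2$. Patience may vary arbitrarily, and the best of $2n$ explicit exhaustive policies meets the guarantee. If customers of a queue share a linear waiting cost but differ in value, the worst-case ratio lies between $\ln n+1$ and $\ln n+6$. If values and waiting costs both differ, it is exactly $n$.

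## 1. Introduction

An intersection gives the green light to one approach at a time, and a make-to-order machine runs one product line at a time. Customers who can see their delay join whenever the service is worth the wait. They ignore the delay they cause others, so too many of them join. The classical remedy is a toll (Naor 1969). The operator of a signal or a machine often has only the schedule to work with.

Sun, Liu and Yan (2025) introduced a fluid model of such systems and found the on-off durations that maximize throughput. Those durations can destroy almost all customer surplus (Example 1). We therefore ask: *how well can on-off durations substitute for tolls?*

One might expect a poor answer. The total load can be far above capacity, and an overloaded queue grows until its surplus is spent on waiting. Moreover, all queues must share one cycle length, however different their patience. We show that the answer is governed by how customers *within a queue* differ. The worst-case ratio of first-best welfare to the welfare of the best durations is

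1. exactly $2$, when they value service equally and have arbitrary concave utilities of waiting (Theorem 1);
2. between $\ln n+1$ and $\ln n+6$, when they have arbitrary values and a common linear waiting cost (Theorem 2);
3. exactly $n$, when both values and waiting costs are arbitrary (Proposition 3).

Differences *across* queues are unrestricted. We require each queue's arrival rate to be below its own service rate, and we place no limit on the total load.

The first result is the main one. Selfish joining causes two separate losses. Waiting can consume half of a queue's surplus, and a queue of patient customers is nearly worthless unless it is served in full. Each loss alone costs a factor of two, yet together they still cost only two. The policy is simple: rank the queues by service rate times value, serve an initial segment exhaustively, and close the rest. The only alternative to check is serving one queue forever.

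For non-concave utilities with a common value in each queue, we determine the worst-case ratio to within an additive term below one (Proposition 1). We also show that exact welfare maximization is NP-hard (Proposition 2), whereas throughput maximization is a linear program.

**Organization of the Paper.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 analyzes the equilibrium and bounds the first best. Sections 5 and 6 treat common and heterogeneous values, and Section 7 closes. Appendix A contains two auxiliary results, and Appendix B contains the remaining proofs.

## 2. Related Work

Naor (1969) identified the gap between selfish and optimal joining, and Hassin (2016) surveys the literature that followed. Gilboa-Freedman et al. (2014) show that the price of anarchy of Naor's queue is unbounded once arrivals exceed capacity. Two further strands are close to our question.

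*Vacation and Polling Systems.* Guo and Hassin (2011, 2012) compare equilibrium and optimal joining in a single Markovian vacation queue. The first paper also optimizes the activation threshold, and the second allows heterogeneous delay sensitivity. Economou and Manou (2016) study a single fluid queue with alternating service. Adan et al. (2018) study individual and social routing in a two-queue polling system. The closest work is Sun et al. (2025), which has identical customers within each queue and maximizes throughput or reward. Our Lemma 1 extends the waiting-time dynamics in their Lemma 2. We know of no earlier worst-case welfare guarantee for multi-queue on-off systems with balking.

*Money Burning.* A wait is a payment that nobody receives. Hartline and Roughgarden (2008) prove that burning payments costs a logarithmic factor in auctions, and Ezra et al. (2024) extend this to divisible goods and other settings. Theorem 2 borrows from this literature both the exponential lower-bound example and the idea of sweeping through price levels. Those upper bounds do not apply directly here. Each queue holds a continuum of customers, our planner is deterministic, and the queueing dynamics dictate the payments.

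Two classical ideas enter Theorem 1. One is the triangular delay profile of the bottleneck model (Vickrey 1969). The other is comparing a greedy knapsack solution with the best single item (see Kellerer et al. 2004).

## 3. Model and Preliminaries

There are $n\ge2$ queues. Infinitesimal customers reach queue $i$ at rate $\lambda_i>0$. While the queue is on, it is served first-come-first-served, without idling, at rate $\mu_i>\lambda_i$. Put $\rho_i=\lambda_i/\mu_i$.

The server visits the queues in a fixed cyclic order, and switchovers take a total time $\tau>0$ per cycle. An on duration may be zero, but the switchover is still incurred. The system starts empty at the beginning of a cycle, and nobody reneges.

A customer who is served after waiting $w$ obtains $U(w)$, and one who does not join obtains zero. The function $U$ is continuous and strictly decreasing. Its *value* $U(0)$ is positive, and it vanishes at a finite *patience* $\theta$. In queue $i$, the function $U$ is drawn from a fixed distribution with expectation $\mathbb E_i$. Define
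$$\bar F_i(w)=\mathbb P_i(\theta>w),\qquad G_i(w)=\mathbb E_i\,[U(w)^+],\qquad r_i=\lambda_iG_i(0),$$
and assume $r_i<\infty$. Sun et al. (2025) study the case in which each distribution is a point mass.

Let $W_i(t)$ be the wait offered at time $t$. It is determined by the backlog and the schedule. *Selfish* customers join if $W_i(t)<\theta$ and balk if $W_i(t)>\theta$. *Welfare* is the upper limit, as $t\to\infty$, of the total utility of customers served by time $t$, divided by $t$.

**Definition 1 (First and Second Best).** The *second best* $\mathsf{SB}$ is the supremum of welfare under selfish joining, over on durations $L_1,\dots,L_n\ge0$ that are repeated in every cycle. The *first best* $\mathsf{FB}$ is the supremum of welfare when the planner may vary the durations between cycles and also decides who joins, knowing each customer's utility function.

Thus $\mathsf{FB}$ bounds the welfare of every toll scheme, with tolls counted as transfers. Serving queue $i$ forever yields $r_i$. This is the limit of $L_i\to\infty$, so $\mathsf{SB}\ge\max_i r_i$.

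The assumption $\rho_i<1$ is needed. If $\rho_i>1$ and customers are identical, every joiner eventually waits exactly $\theta$ and gains nothing (Sun et al. 2025, Appendix A.1).

## 4. Selfish and Controlled Queues

### 4.1. Equilibrium Analysis

Consider one queue and omit its index. Suppose a fraction $\alpha(t)$ of arrivals joins. The service epoch $D(t)=t+W(t)$ is nondecreasing. Hence the arrival times whose service epoch falls in a given on period form an interval, which we call that period's *window*.

Within a window, $D$ differs by a constant from the elapsed on time plus the backlog divided by $\mu$. Therefore, almost everywhere,
$$D'=\rho\alpha\ \text{ while }W>0,\qquad D'=1\ \text{ while }W=0.\tag{1}$$
So $W$ is nonincreasing within a window. Between windows it jumps up by the intervening off duration.

Under selfish joining, the waits in every window follow a single curve. Let
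$$\Phi(w)=\int_0^w\frac{d\xi}{1-\rho\bar F(\xi)},\qquad \omega(x)=\Phi^{-1}(x^+)\quad(x\in\mathbb R).$$
The function $\omega$ is convex, nondecreasing and $1$-Lipschitz. Define
$$a(x)=\begin{cases}1,&x<0,\\ \rho\bar F(\omega(x)),&x\ge0,\end{cases}\qquad\qquad g(x)=\lambda G(\omega(x)).$$
These are the rates at which customers offered the wait $\omega(x)$ consume on time and generate utility. Both are nonincreasing, and $a=1-\omega'$ almost everywhere.

**Lemma 1 (Equilibrium Welfare).** *Fix a cycle length $C$ and an on duration $L\in(0,C)$. Let $p$ be the smallest solution of*
$$\int_p^{p+C}a(x)\,dx=L.$$
*Under selfish joining, the windows converge to one in which the offered wait is $\omega(x)$, with $x$ falling at unit speed from $p+C$ to $p$. The utility per cycle converges to $\int_p^{p+C}g(x)\,dx$.*

For identical customers, this one formula covers all nine equilibrium patterns of Sun et al. (2025). If $p<0$, then $-p$ is the post-clearance duration. If $p>0$, every customer waits at least $\omega(p)$, which acts as a burnt toll.

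At a fixed cycle length, more on time lowers $p$ and raises utility. Hence, for every set $I$ of queues and all numbers $p_i$,
$$\tau+\sum_{i\in I}\int_{p_i}^{p_i+C}a_i\le C\quad\Longrightarrow\quad \sum_{i\in I}\int_{p_i}^{p_i+C}g_i\le C\cdot\mathsf{SB}.\tag{2}$$

The case $p=0$ is pure exhaustive service. In a cycle of length $z$, it uses on time $K_i(z)$ and yields utility $s_i(z)$, where
$$K_i(z)=\int_0^za_i,\qquad s_i(z)=\int_0^zg_i.$$
Both functions are concave and nondecreasing, and both vanish at zero. Also $K_i(z)\le\rho_iz$, and $K_i(z)/z\to0$ as $z\to\infty$.

### 4.2. Bounding the First Best

Queue $i$ has a *common value* if $U(0)=v_i$ for all its customers. We then write $d_i=\mu_iv_i=r_i/\rho_i$. It has a *common linear cost* if $U(w)=V-c_iw$, where $c_i>0$ is fixed and $V$ is random.

Take any policy of the first-best planner and any horizon $t>0$. Let $m$ be the number of cycles begun before $t$, and put $C=(t+\tau)/m$. Let $mL_i$ be the on time of queue $i$ in $[0,t]$, and let $mf_i$ be the utility of its customers served by $t$. At least $m-1$ cycles are complete, so
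$$\tau+\sum_iL_i\le C.\tag{3}$$
Any bound on $\sum_if_i/C$ that is uniform over policies and horizons is a bound on $\mathsf{FB}$.

**Lemma 2 (Controlled Queues).**

*(i) If queue $i$ has a common value, then for every $\pi\ge r_i$,*
$$f_i\le\pi L_i+(1-\pi/d_i)^+s_i(C).$$

*(ii) If queue $i$ has a common linear cost, then for every $\pi\ge0$,*
$$f_i\le(r_i+\pi)L_i+\lambda_i\int_0^CG_i\Big(\xi+\frac{\pi}{c_i\mu_i}\Big)d\xi.$$

Here $\pi$ is a shadow price for server time. Part (i) bounds the net gain of any admission rule in terms of the utility of *selfish* customers under exhaustive service.

## 5. Common Values

In this section every queue has a common value. We label the queues so that $d_1\ge\dots\ge d_n$.

### 5.1. Exhaustive Service of the Top Queues

For $k=0,\dots,n$, let $C_k$ solve
$$C_k=\tau+\sum_{i\le k}K_i(C_k),\qquad\text{and put}\qquad H_k=\frac1{C_k}\sum_{i\le k}s_i(C_k).$$
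The solution is unique, because $(\tau+\sum_{i\le k}K_i(z))/z$ decreases strictly from $\infty$ to $0$. For identical customers, $K_i(z)=\rho_i\min\{z,\theta_i/(1-\rho_i)\}$, so the equation is piecewise linear.

Give each queue $i\le k$ the on duration $K_i(C_k)$, and close the others. By Lemma 1, the server then leaves each open queue just as it empties, and welfare is $H_k$. Let
$$M=\max\{H_1,\dots,H_n,\ r_1,\dots,r_n\}\le\mathsf{SB}.$$

**Theorem 1 (Factor Two).** *If every queue has a common value and all utilities are concave, then*
$$\mathsf{FB}\le2M\le2\,\mathsf{SB}.$$
*For every $n\ge2$, the ratio $\mathsf{FB}/\mathsf{SB}$ can be arbitrarily close to $2$, even if all customers have utility $1-w$.*

The lower bound uses two identical queues with $\rho$ slightly above $1/2$. Admission control could keep the server almost fully productive. Under selfish joining, no way of sharing the server beats abandoning one of the queues.

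For the upper bound, we open queues in order until their exhaustive cycle first exceeds the first-best cycle. If it overshoots by at most a factor of two, the longer cycle is good enough. If it overshoots by more, the last queue opened needs a large share of the server, and we use either that queue alone or its predecessors. Concavity enters only through the next lemma. Its second part links the short cycle of the predecessors to the doubled cycle.

**Lemma 3 (Surplus under Exhaustive Service).** *Suppose queue $i$ has a common value and concave utilities. Then, in any unit of time,*

*(i) $s_i(z)\ge d_iK_i(z)/2$ for all $z\ge0$;*

*(ii) $\dfrac{s_i(y)}{d_i\,y}\ge\dfrac{K_i(y)}2+(1-y)\dfrac{K_i(2)}2$ for all $y\in(0,1]$.*

### 5.2. Discussions

Throughput depends on a utility function only through its patience. Welfare also depends on its *normalized area*
$$\beta(U)=\frac{1}{\theta\,U(0)}\int_0^\theta U(w)\,dw\in(0,1).$$

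**Proposition 1 (General Utilities).** *If every queue has a common value and $\beta(U)\ge\beta>0$ for all customers, then $\mathsf{FB}\le(1/\beta+\beta)M$. Conversely, for every utility function $u$, the supremum of $\mathsf{FB}/\mathsf{SB}$ over systems of any size in which all customers have utility $u$ is at least $1/\beta(u)$.*

Concave utilities have area at least $1/2$, so this bound alone would give $5/2$ in Theorem 1. The next example shows that maximizing throughput gives no guarantee at all.

**Example 1.** Let $0<\varepsilon\le1/5$ and $\tau=\varepsilon/4$. Queue 1 has $(\lambda_1,\mu_1)=(2\varepsilon,2)$ and utility $1-w$. Queue 2 has $(\lambda_2,\mu_2)=(1-\varepsilon/2,1)$ and utility $1-w/\theta_2$, where $\theta_2\ge1$. The durations $(\varepsilon,1-5\varepsilon/4)$ give throughput $1+3\varepsilon/4$.

Consider any durations with at least this throughput, and let $x_1$ be the part from queue 1. Queue 2 contributes at most $1-L_1/C$, so
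$$3\varepsilon/4+L_1/C\le x_1\le\min\{2\varepsilon,\ 2L_1/C\}.$$
Hence $3\varepsilon/4\le L_1/C\le5\varepsilon/4$ and $x_1\ge3\varepsilon/2$. Customers of queue 1 wait at most $1$, so $x_1\le2\varepsilon(L_1+1)/C$, which forces $C\le2$. Also $L_2<\rho_2C$. By Lemmas 1 and A.2, every long-run wait in queue 2 is then at least $\theta_2-2$. Welfare is at most $2\varepsilon+2/\theta_2$, while $\mathsf{SB}\ge1-\varepsilon/2$.

The all-or-nothing behavior of patient queues also makes exact optimization hard.

**Proposition 2 (Hardness).** *Computing $\mathsf{SB}$ is NP-hard, even if all service rates equal $1$ and all customers have utility $1-w$.*

## 6. Heterogeneous Values

When values differ within a queue, admission control can also select the most valuable customers. With a common waiting cost, a long wait makes the same selection, but it burns surplus in doing so.

**Theorem 2 (Logarithmic Loss).** *If every queue has a common linear cost, then*
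$$\mathsf{FB}\le(\ln n+6)\,\mathsf{SB}.$$
*For every $n\ge2$, the supremum of $\mathsf{FB}/\mathsf{SB}$ over such systems is at least $\ln n+1$.*

The proof raises the minimum wait in all queues at once. As long as the queues' total surplus is large, they demand a proportionally large amount of server time, and so that surplus decays exponentially. Apart from a set of queues of small total surplus, the individual demands decay too. Selecting whole queues therefore costs only an additive constant.

If waiting costs vary along with values, a wait may select nothing.

**Proposition 3 (Unrestricted Customers).** *In every system, $\mathsf{FB}\le n\,\mathsf{SB}$. The factor $n$ cannot be improved, even for linear utilities.*

## 7. Closing Remarks

With concave utilities and a common value in each queue, durations alone recover half of the first-best welfare, however many queues there are and however overloaded the server is. The gap can grow with $n$ once values differ within a queue.

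Both of our planners keep first-come-first-served service and the cyclic order. We do not know whether the factor two survives if the first-best planner may also give priority to impatient customers. The exact additive constant in Theorem 2 and the extension to stochastic arrivals also remain open.

## References

Adan I, Kulkarni VG, Lee N, Lefeber E (2018) Optimal routeing in two-queue polling systems. *J. Appl. Probab.* 55(3). arXiv:1608.03070.

Economou A, Manou A (2016) Strategic behavior in an observable fluid queue with an alternating service process. *Eur. J. Oper. Res.* 254(1).

Ezra T, Schoepflin D, Shaulker A (2024) Optimal mechanisms for consumer surplus maximization. arXiv:2402.16972.

Gilboa-Freedman G, Hassin R, Kerner Y (2014) The price of anarchy in the Markovian single server queue. *IEEE Trans. Automat. Control* 59(2).

Guo P, Hassin R (2011) Strategic behavior and social optimization in Markovian vacation queues. *Oper. Res.* 59(4).

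Guo P, Hassin R (2012) Strategic behavior and social optimization in Markovian vacation queues: The case of heterogeneous customers. *Eur. J. Oper. Res.* 222(2).

Hartline JD, Roughgarden T (2008) Optimal mechanism design and money burning. *Proc. 40th ACM STOC*.

Hassin R (2016) *Rational Queueing* (CRC Press).

Kellerer H, Pferschy U, Pisinger D (2004) *Knapsack Problems* (Springer).

Naor P (1969) The regulation of queue size by levying tolls. *Econometrica* 37(1).

Sun Y, Liu Z, Yan C (2025) On-off systems with strategic customers. arXiv:2503.23139.

Vickrey WS (1969) Congestion theory and transport investment. *Amer. Econom. Rev.* 59(2).

## Appendix A. Auxiliary Results

**Lemma A.1 (Fast Switching).** *Fix all parameters except $\tau$. Let $S_i$ be a selection of customer types in queue $i$, possibly randomized, with $\sum_i\rho_i\mathbb P_i(S_i)<1$. Then*
$$\liminf_{\tau\to0}\mathsf{FB}\ge\sum_i\lambda_i\mathbb E_i[U(0);S_i].$$

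*Proof.* Choose $\sigma_i>\rho_i\mathbb P_i(S_i)$ with $\sum_i\sigma_i<1$. Set $C=\tau/(1-\sum_i\sigma_i)$ and $L_i=\sigma_iC$. Admit the customers in $S_i$ who have $U(C)>0$. Every visit clears its queue, so nobody waits longer than $C$. Let $\tau\to0$ and apply monotone convergence. ∎

**Lemma A.2 (Rationed Queues).** *Suppose a queue has $\mu=1$ and all its customers have the same utility $u$, with $u(0)=1$. Put $P=\theta/(1-\rho)$. If $p+C\ge P$ in Lemma 1, the utility per cycle is at most $\max\{\beta(u),\rho\}L$. The condition holds whenever $L<\rho C$ or $C-L\ge\theta$.*

*Proof.* The pair $(a(x),g(x))$ equals $(1,\rho)$ for $x<0$. It equals $(\rho,\rho u((1-\rho)x))$ for $0\le x<P$, and $(0,0)$ for $x\ge P$. The average of $u$ over any final segment of $[0,\theta]$ is at most $\beta(u)$, which proves the bound. If $p+C<P$, then $L\ge\rho C$ and $C-L=\omega(p+C)-\omega(p)<\theta$. ∎

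The bound also holds for a closed queue, whose utility is zero.

## Appendix B. Proofs

### B.1. Proofs in Section 4

**Proof of Lemma 1.** Put $R=C-L$ and $\Psi(w)=\Phi(w)-w$. While $W>0$, it falls at rate at least $1-\rho$. Hence atoms of the patience distribution matter only on a null set of times, and $\alpha=\bar F(W)$ almost everywhere. By (1), $\Phi(W)$ falls at unit speed. As $W$ falls from $w'$ to $w$, the service epoch advances by $\Psi(w')-\Psi(w)$.

A window ends when the service epoch has advanced by $L$. So if one window ends with wait $b$, the next starts with wait $b+R$ and ends with wait
$$h(b)=\Psi^{-1}\big((\Psi(b+R)-L)^+\big).$$
It spends time $(L-\Psi(b+R))^+$ at zero wait. The function $\Psi$ is concave and nondecreasing, hence strictly increasing below its supremum. Thus $h$ is well defined, continuous and nondecreasing.

The inequality $h(b)\le b$ is equivalent to $\Psi(b+R)-\Psi(b)\le L$. This holds for large $b$, because $\bar F(b)\to0$. Let $b^*$ be the least such $b\ge0$. The iterates $h^m(0)$ increase to $b^*$. The first window starts with wait at most $R$, so the $m$th ends with a wait between $h^{m-1}(0)$ and $h^m(0)$. These waits converge to $b^*$.

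Put $p=\Phi(b^*+R)-C$. If $b^*>0$, then $\Psi(b^*+R)-\Psi(b^*)=L$, so $p=\Phi(b^*)$. If $b^*=0$, then $-p=L-\Psi(R)\ge0$ is the time spent at zero wait. In both cases the limiting window and its utility are as stated, and
$$\int_p^{p+C}a=C-\omega(p+C)+\omega(p)=L.$$

Finally, let $p'$ be any solution and put $b'=\omega(p')$. Then $\Phi(b'+R)=p'+C$ and $\Phi(b')\ge p'$. Hence $\Psi(b'+R)-\Psi(b')\le L$, so $b'\ge b^*$ and $p'\ge p$. ∎

**Proof of Lemma 2.** We omit the index $i$.

*Part (i).* At most $\mu mL$ customers are served, so $f\le dL$. This settles the case $\pi\ge d$. For $r\le\pi<d$, the claim is a convex combination of $f\le dL$ and
$$f\le rL+(1-\rho)s(C).\tag{B.1}$$
It remains to prove (B.1).

Let $\phi$ be the rate at which the admitted arrivals generate utility, and put $\nu=g(C)$. We claim that, almost everywhere,
$$\phi-rD'\le(1-\rho)\big[\nu+\eta\,(\lambda G(W)-\nu)^+\big],\qquad\text{where }\ \eta=\frac{|W'|}{1-\rho\bar F(W)}.\tag{B.2}$$
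If $W=0$, the left side is nonpositive. Suppose $W>0$, and write $G,\bar F$ for $G(W),\bar F(W)$. Then
$$D'=\rho\alpha,\qquad\eta=\frac{1-\rho\alpha}{1-\rho\bar F},\qquad\phi\le\min\{r\alpha,\lambda G\},\qquad\lambda G\le r\bar F.$$
The bracket in (B.2) is at least $\lambda G\min\{1,\eta\}$.

If $\alpha\le\bar F$, then $\eta\ge1$ and $\phi-r\rho\alpha\le(1-\rho)\phi\le(1-\rho)\lambda G$.

If $\alpha>\bar F$, then $0<(1-\rho)(1-\eta)\le\rho(\alpha-\bar F)$. Therefore
$$(1-\rho)\lambda G\eta\ \ge\ (1-\rho)\lambda G-r\rho(\alpha-\bar F)\ \ge\ \lambda G-r\rho\alpha\ \ge\ \phi-rD'.$$
This proves (B.2).

Now integrate (B.2) over the arrival times whose service epoch precedes $t$. They lie in $[0,t]$ and meet at most $m$ windows. The integral of $D'$ is at most the on time $mL$. Within a window $W$ is monotone, so the substitution $x=\Phi(W)$ bounds the integral of $\eta(\lambda G(W)-\nu)^+$ by
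$$\int_0^\infty(g(x)-\nu)^+dx=s(C)-\nu C.$$
Thus $mf-rmL\le(1-\rho)[\nu t+m(s(C)-\nu C)]$. Since $t\le mC$, (B.1) follows.

*Part (ii).* Subtract $\pi/\mu$ from the utility of every served customer. This removes at most $\pi mL$. The customers who arrive during on time contribute at most $rmL$.

Every other served customer arrives in one of at most $m$ off periods that end by time $t$, and waits at least until that period ends. An off period of length $R$ therefore contributes at most $\lambda\int_0^RG(\xi+\pi/(c\mu))\,d\xi$. This expression is concave and nondecreasing in $R$, and the lengths sum to at most $mC$. Jensen's inequality completes the proof. ∎

### B.2. Proofs in Section 5

**Proof of Lemma 3.** Omit the index, and put $P=\Phi(\theta)$ for each customer. Then
$$K(z)=\rho\,\mathbb E\min\{z,P\},\qquad s(z)=\lambda\,\mathbb E\int_0^{\min\{z,P\}}U(\omega(x))\,dx.\tag{B.3}$$
Convexity of $\omega$ gives $\omega(x)\le\theta x/P$ on $[0,P]$. Concavity of $U$ then gives $U(\omega(x))\ge v(1-x/P)$. Hence
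$$\frac{s(z)}d\ge\rho\,\mathbb E\int_0^z(1-x/P)^+dx.$$
The integral is at least $\min\{z,P\}/2$, which proves (i).

For (ii), it suffices to show for every $P>0$ that
$$\frac1y\int_0^y(1-x/P)^+dx\ge\frac{\min\{y,P\}}2+(1-y)\frac{\min\{2,P\}}2.$$

- If $P\ge1$, the left side is at least $1-y/2$ and the right side is at most $1-y/2$.
- If $y\le P<1$, the left side is at least $1/2$ and the right side is at most $1/2$.
- If $P<y$, the two sides are $P/(2y)$ and $P(2-y)/2$, and $y(2-y)\le1$. ∎

**Proof of Theorem 1.**

*Step 1: Two inequalities.* Fix a policy and a horizon as in Section 4.2. Choose the units of time and utility so that $C=1$ and $M=1$. We must show that $\mathsf{Val}:=\sum_if_i\le2$. Put
$$A(\pi)=\sum_i(1-\pi/d_i)^+s_i(1).$$
Every $r_i$ is at most $1$, so Lemma 2(i) and (3) give
$$\mathsf{Val}\le\pi(1-\tau)+A(\pi)\qquad\text{for all }\pi\ge1.\tag{B.4}$$

Set $d_0=\infty$ and $d_{n+1}=0$. Suppose $d_{j+1}\le\pi\le d_j$ and $z\ge C_j$. Since $H_j\le1$ and $s_i(z)/z$ is nonincreasing, we have $\sum_{i\le j}s_i(z)\le z$. Split each term as $(1-\pi/d_i)s_i(z)+\pi s_i(z)/d_i$, and apply $s_i(z)\ge\min\{z,1\}s_i(1)$ to the first part. This yields
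$$z\ge\min\{z,1\}\,A(\pi)+\pi\sum_{i\le j}\frac{s_i(z)}{d_i}.\tag{B.5}$$

*Step 2: The upper bound.* Let $k$ be the largest index with $C_k\le1$. It exists because $C_0=\tau\le1$.

*Case 1: $d_{k+1}\le1$.* Then $A(1)\le\sum_{i\le k}s_i(1)\le1$, and (B.4) gives $\mathsf{Val}\le2$. This case includes $k=n$.

*Case 2: $d_{k+1}\ge2$.* Let $j\ge k+1$ be the last index with $d_j\ge2$. Apply (B.5) with $\pi=2$ and $z=C_j>1$. By Lemma 3(i), $z\ge A(2)+z-\tau$. Hence $\mathsf{Val}\le2-\tau$.

*Case 3: $1<d_{k+1}<2$ and $C_{k+1}\le2$.* Apply (B.5) with $\pi=d_{k+1}$, $j=k+1$ and $z=C_{k+1}$. By Lemma 3(i), $z\ge A(\pi)+\pi(z-\tau)/2$. Hence
$$\mathsf{Val}\le\pi+(1-\pi/2)z-\pi\tau/2\le2.$$

*Case 4: $1<d_{k+1}<2$ and $C_{k+1}>2$.* Put $\pi=d_{k+1}$ and $y=C_k$. Since $C_{k+1}>2$, we have $\tau+\sum_{i\le k+1}K_i(2)>2$. Also $K_{k+1}(2)\le2\rho_{k+1}=2r_{k+1}/\pi\le2/\pi$. Therefore
$$\frac12\sum_{i\le k}K_i(2)\ge1-\frac\tau2-\frac1\pi.$$
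Apply (B.5) with $j=k$ and $z=y$, divide by $y$, and use Lemma 3(ii). Since $\sum_{i\le k}K_i(y)=y-\tau$, we obtain
$$1\ge A(\pi)+\pi\Big[\frac{y-\tau}2+(1-y)\Big(1-\frac\tau2-\frac1\pi\Big)\Big].$$
Substituting this into (B.4) gives
$$\mathsf{Val}\le1+(1-y)+\frac\pi2\,y(1-\tau)\le2.$$

*Step 3: Tightness.* Take two queues with $\mu_i=1$, $\lambda_i=\rho\in(1/2,1)$ and utility $1-w$. By Lemma A.1, $\liminf_{\tau\to0}\mathsf{FB}\ge1$. We claim that $\mathsf{SB}\le\rho$ for every $\tau$.

If a queue is closed, welfare is at most $\rho$. Otherwise, let $p_1,p_2$ be given by Lemma 1, and put $P=1/(1-\rho)$. If $p_i+C\ge P$ for both queues, Lemma A.2 bounds the utility per cycle by $\rho(L_1+L_2)\le\rho C$.

In the remaining case, say $x:=p_1+C<P$. Then $L_1\ge\rho C\ge K_1(C)$, so $p_1\le0$. Queue 1 therefore has off duration $(1-\rho)x$ and yields
$$\rho C-\frac{\rho x^2}{2P}.$$
It follows that $L_2<(1-\rho)x<\rho x$. Since $x\le C$ and $x<P$, we have $L_2<\rho C$ and $L_2<\rho P$. Hence $p_2+C\ge P$ and $p_2=P-L_2/\rho>0$. Queue 2 yields $\rho(L_2/\rho)^2/(2P)$, which is less than $\rho x^2/(2P)$. The total is at most $\rho C$, as claimed.

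Now let $\rho\downarrow1/2$. For $n>2$, add queues with arbitrarily small $r_i$. This does not lower $\mathsf{FB}$, and by (2) it raises $\mathsf{SB}$ by at most the sum of the new $r_i$. ∎

**Proof of Proposition 1.** In (B.3), we have $U(\omega(x))\ge U(\theta x/P)$ on $[0,P]$. The right side is decreasing in $x$, so its average over any initial segment of $[0,P]$ is at least $\beta v$. Thus $s_i(z)\ge\beta d_iK_i(z)$.

Inequalities (B.4) and (B.5) did not use concavity of $U$, and we keep the notation of that proof. If $d_{k+1}\le1$, Case 1 gives $\mathsf{Val}\le2\le1/\beta+\beta$. If $d_{k+1}\ge1/\beta$, the argument of Case 2 with $\pi=1/\beta$ gives $A(\pi)\le\tau$, so $\mathsf{Val}\le1/\beta$.

Otherwise, put $\pi=d_{k+1}\in(1,1/\beta)$. Since $C_{k+1}>1$ and $K_{k+1}(1)\le\rho_{k+1}\le1/\pi$, we have $\sum_{i\le k}K_i(1)\ge1-\tau-1/\pi$. Applying (B.5) with $j=k$ and $z=1$ gives $1\ge A(\pi)+\pi\beta(1-\tau)-\beta$. Hence
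$$\mathsf{Val}\le1+\beta+\pi(1-\beta)\le\frac1\beta+\beta.$$

For the converse, scale $u$ so that $u(0)=1$. Take $n$ queues with $\mu_i=1$ and $\rho_i=\rho=\beta(u)$, and let $\tau=\theta$. Every off duration is at least $\theta$, so Lemma A.2 gives $\mathsf{SB}\le\beta(u)$.

The first-best planner sets every on duration to $L=n^{-1/2}$. It admits only the customers who arrive in the last $L/\rho$ time units before an on period ends. For large $n$, each visit then serves a mass $L$ of customers, with waits at most $L/\rho$. Therefore
$$\mathsf{FB}\ge u(L/\rho)\frac{\sqrt n}{\sqrt n+\tau}\longrightarrow1.\qquad∎$$

**Proof of Proposition 2.** We reduce from Subset Sum, with positive integers $z_1,\dots,z_n$ and target $Z$. We may assume that $z_i\le Z/2$ for all $i$. To arrange this, add two equal items larger than the sum of all the others, and add both to the target. Put
$$N=Z+\tfrac12,\qquad\mu_i=1,\qquad\rho_i=z_i/N<\tfrac12,\qquad\tau=\frac1{16N^2}.$$

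Suppose some subset sums to $Z$. Serve exactly those queues, with $L_i=\rho_iC$ and $C=\tau/(1-Z/N)=1/(8N)$. All their customers join, and each waits at most $C$. Hence
$$\mathsf{SB}\ge\frac ZN(1-C)\ge\frac{Z-1/8}N.$$

Suppose no subset sums to $Z$, and take any durations. The queues with $L_i\ge\rho_iC$ have total load below $1$, so their integers sum to at most $Z-1$. Each of them yields at most $\rho_iC\le(\rho_iC+L_i)/2$ per cycle. By Lemma A.2, every other queue yields at most $L_i/2$. Hence
$$\mathsf{SB}\le\frac12\Big(1+\frac{Z-1}N\Big)=\frac{Z-1/4}N.\qquad∎$$

### B.3. Proofs in Section 6

**Proof of Theorem 2.**

*Step 1: A family of knapsack items.* Fix a policy and a horizon as in Section 4.2. Choose units so that $C=1$ and $\mathsf{SB}=1$, and put $\sigma=1-\tau$. If $\sigma=0$, nobody is served, so assume $\sigma>0$. For $x\ge0$, define
$$p_i(x)=\Phi_i\Big(\frac{x}{\sigma c_i\mu_i}\Big),\qquad B_i(x)=\int_{p_i(x)}^{p_i(x)+1}g_i,\qquad e_i(x)=\frac1\sigma\int_{p_i(x)}^{p_i(x)+1}a_i.$$
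We call $B_i$ the *surplus* and $e_i$ the *size* of queue $i$. Both are continuous and nonincreasing, and $B_i\le r_i\le1$. By (2), for any set $I$ and any numbers $x_i\ge0$,
$$\sum_{i\in I}e_i(x_i)\le1\quad\Longrightarrow\quad\sum_{i\in I}B_i(x_i)\le1.\tag{B.6}$$

Since $\omega_i$ is $1$-Lipschitz, $\omega_i(p_i(x)+\xi)\le x/(\sigma c_i\mu_i)+\xi$ for $\xi\ge0$. So Lemma 2(ii) with $\pi=x/\sigma$, together with (3), gives
$$\sum_if_i\le1+x+\sum_iB_i(x).\tag{B.7}$$

Let $x'>x$ and $\xi\ge0$. Convexity of $\omega_i$ gives
$$\omega_i(p_i(x')+\xi)-\omega_i(p_i(x)+\xi)\ge\frac{x'-x}{\sigma c_i\mu_i}.$$
Also $G_i(w)-G_i(w')\ge c_i(w'-w)\bar F_i(w')$ for $w'\ge w$. Combining these and integrating over $\xi\in[0,1]$ yields
$$B_i(x)-B_i(x')\ge(x'-x)\,e_i(x').\tag{B.8}$$
In particular, $B_i'\le-e_i$ almost everywhere.

*Step 2: Setting aside the efficient queues.* Let
$$x_i=\inf\{x\ge0:B_i(x)\ge2e_i(x)\}\in[0,\infty].$$
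If $x_i$ is finite, then $e_i(x_i)\le B_i(x_i)/2\le1/2$. These sizes sum to at most $1/2$. Otherwise, some subset would have total size in $(1/2,1]$ and total surplus above $1$, contradicting (B.6). By (B.6) again,
$$\sum_{i:\,x_i<\infty}B_i(x_i)\le1.\tag{B.9}$$

Call queue $i$ *active* at $x$ if $x<x_i$. While it is active, $B_i'\le-B_i/2$ almost everywhere. As $B_i$ is nonincreasing, this gives $B_i(x)\le\exp(-x/2)$. By (B.8), a queue that is active at $x\ge1$ has size
$$e_i(x)\le B_i(x-1)\le\delta(x):=\exp\big(-(x-1)/2\big).$$

*Step 3: Decay of the remaining surplus.* Let $Y(x)$ and $E(x)$ be the total surplus and total size of the active queues. The function $Y$ is nonincreasing, $Y\le n$, and $Y'\le-E$ almost everywhere. Put $X=\ln n+3$, and suppose that $Y(X)>1$.

Fix $x\in[1,X]$. Then $Y(x)>1$, so $E(x)>1$ by (B.6). Sort the active queues by decreasing $B_i(x)/e_i(x)$, and take the longest initial segment of total size at most $1$. Its size is at least $1-\delta(x)$, and its surplus per unit size is at least $Y(x)/E(x)$. By (B.6), $E(x)\ge(1-\delta(x))Y(x)$.

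Thus $(\ln Y)'\le-(1-\delta)$ almost everywhere on $[1,X]$. Since $\ln Y$ is nonincreasing and $\int_1^\infty\delta=2$,
$$\ln Y(X)\le\ln n-(X-1)+2=0,$$
a contradiction. So $Y(X)\le1$. With (B.9), this gives $\sum_iB_i(X)\le2$. Then (B.7) gives $\sum_if_i\le\ln n+6$.

*Step 4: The lower bound.* Take $\mu_i=c_i=1$ and $\lambda_i=\rho<1$, and let $V$ be exponential with mean $1$. Then $G_i=\bar F_i$, so $g_i\le a_i$. By Lemma 1, each queue's utility is at most its on time, and hence $\mathsf{SB}\le1$. Selecting the customers with $V>\ln n$ in Lemma A.1 gives $\liminf_{\tau\to0}\mathsf{FB}\ge\rho(1+\ln n)$. Let $\rho\uparrow1$. ∎

**Proof of Proposition 3.** We have $\mathsf{FB}\le\sum_ir_i\le n\,\mathsf{SB}$.

For tightness, take $\mu_i=1$, $\lambda_i=\rho<1$ and $U(w)=V(1-w)$. Let $V=1$ with probability $1/n$, and $V=\varepsilon>0$ otherwise. Selfish joining does not depend on $V$, and throughput is at most $1$. Hence $\mathsf{SB}\le1/n+\varepsilon$. Selecting $V=1$ in Lemma A.1 gives $\liminf_{\tau\to0}\mathsf{FB}\ge\rho$. Let $\varepsilon\downarrow0$ and $\rho\uparrow1$. ∎
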